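# Sharp input-power bounds for certifying interconnected linear systems from input-state data with matched noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability and $\mathcal H_\infty$ performance of an interconnected system can be certified from local input-state data and local energy bounds on the noise. We ask how much input power this requires, for controllable networks in which the noise enters through the input channels. Suppose that subsystem $i$ has $m_i$ inputs, input-referred noise level $\sigma_i$, and $q_i$ states in its closed neighbourhood. Under zero-mean i.i.d. noise, every such stable network has a certifying experiment as soon as each subsystem may use power above $\sigma_i^2(\sqrt{q_i}+\sqrt{m_i})^2$. For fully actuated subsystems, on every graph, none of these numbers can be lowered without raising another. We also give a model-free online experiment that, from a full-rank initial record and under arbitrary bounded noise, determines such a stable network up to a multiplicative $\mathcal H_\infty$ error $\varepsilon$. Any total power above $(\varepsilon^{-1}+12)^2\sum_i(q_i+m_i)\sigma_i^2$ suffices. This is optimal to leading order for fully actuated subsystems of equal size and noise level. The certificates use local data sets and an unstructured Lyapunov matrix.

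## I. Introduction

A data-based certificate must hold for every system that explains the data within the assumed noise bound. Steentjes, Lazar and Van den Hof [1] carried this approach from single systems [2], [3] to interconnected systems. They attach to each subsystem a set $\Sigma^i_{\mathcal D}$ of models, computed from its own data and the states of its neighbours, and they combine these sets with one multiplier per subsystem.

In the examples of [1], the noise bound grows in proportion to the record length. A longer record then does not shrink $\Sigma^i_{\mathcal D}$ to a point, and the relevant resource is input *power*. This raises the question of this paper: how much power must each subsystem supply before the local sets certify the network?

One might expect the answer to grow with the size of the network and with its proximity to instability. For the white inputs used in [1], the required power is indeed unbounded near instability (Section V). For designed inputs and matched noise, we show that local dimensions and noise levels alone determine a sufficient power.

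Experiment design under bounded noise has been studied for a prescribed parameter accuracy, using prior knowledge of the plant [4], [5]. The closest results in spirit are those of Peregudin and Dinh [6], who find exact noise limits for stabilization experiments on scalar plants; see also [7]. In stochastic identification, the cost of accuracy has been related to the order of FIR models [8], lower bounds are known for $\mathcal H_\infty$-norm estimation [9], and experiments have been optimized for given interconnected systems [10]. We know of no earlier threshold that is uniform over stable networks and allows a separate budget at each subsystem.

Our tools have classical origins. The Kiefer–Wolfowitz theorem [11] bounds the normalized regressors of an optimal design by their dimension, and Mehra [12] brought it to dynamical systems. The log-determinant argument of Section IV follows Wynn's sequential design [13]; see [14] for adaptive design under stochastic noise. Obtaining multipliers by separation is standard in robust control [15]. The contributions are as follows, all under Assumption II.1.

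- **M1.** We give a power threshold per subsystem above which stability can be certified under zero-mean i.i.d. noise, in open loop or under a stabilizing controller (Theorem III.1).
- **M2.** We prove that the open-loop threshold is sharp for fully actuated subsystems, for every graph and all dimensions and noise levels (Theorem III.2).
- **M3.** We give a model-free experiment that extends a full-rank record until it certifies the $\mathcal H_\infty$ norm of a stable network to a prescribed relative accuracy. It works under arbitrary bounded noise, with explicit total power and duration (Theorem IV.1).
- **M4.** We show that this power is optimal to leading order, for fully actuated subsystems of equal size and noise level (Proposition IV.1).

Section II contains preliminaries. Sections III and IV treat stability and performance, respectively. Section V gives two examples and Section VI concludes.

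### Basic nomenclature

Vertical stacking is denoted by $\operatorname{col}$, and inequalities between symmetric matrices refer to the semidefinite order. The symbol $\|\cdot\|$ is the Euclidean norm of a vector, the spectral norm of a matrix, or the $\ell_2$ norm of a signal on the horizon under discussion. The *power* of $u$ in a record of length $N$ is $\frac1N\sum_{k=0}^{N-1}\|u(k)\|^2$. Stable means Schur stable.

## II. Preliminaries

Let $\mathcal V=\{1,\dots,L\}$ be the vertex set of an undirected graph, with neighbour sets $\mathcal N_i$ and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. The true subsystems are
$$x_i(k+1)=\sum_{j\in\bar{\mathcal N}_i}A^0_{ij}x_j(k)+B^0_iu_i(k)+w_i(k),\tag{1}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{m_i}$ and $n_i,m_i\ge1$. In stacked form, $x(k+1)=A_0x(k)+B_0u(k)+w(k)$.

**Assumption II.1.** The pair $(A_0,B_0)$ is controllable. For known $R_i\ge0$ and $\sigma_i>0$, and for all $k$,
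$$w_i(k)w_i(k)^\top\le R_i\le\sigma_i^2B_i^0(B_i^0)^\top .$$

The second inequality says that the noise is *matched*, with input-referred level $\sigma_i$. It holds for some $\sigma_i$ whenever $B_i^0$ has full row rank. The examples of [1] have $B_i^0=I$ and $R_i=\sigma^2I$. The assumption gives
$$R_i^{1/2}=\sigma_iB_i^0O_i,\quad\|O_i\|\le1,\qquad w_i(k)=B_i^0d_i(k),\quad\|d_i(k)\|\le\sigma_i.\tag{2}$$

Put $q_i:=\sum_{j\in\bar{\mathcal N}_i}n_j$ and define the local regressor
$$z_i:=\operatorname{col}\big(\operatorname{col}_{j\in\bar{\mathcal N}_i}x_j,\;u_i\big)\in\mathbb R^{q_i+m_i}.$$
Then (1) reads $x_i(k+1)=M_i^0z_i(k)+w_i(k)$. With $Z_i:=[z_i(0)\ \cdots\ z_i(N-1)]$ and $X_i^+:=[x_i(1)\ \cdots\ x_i(N)]$, let
$$\Sigma^i_{\mathcal D}:=\{M_i\mid (X_i^+-M_iZ_i)(X_i^+-M_iZ_i)^\top\le NR_i\}.$$
These are the sets of [1, Sec. IV] for $Q_w^i=-I$, $S_w^i=0$ and $R_w^i=NR_i$. A network is *consistent* if $M_i\in\Sigma^i_{\mathcal D}$ for all $i$. The true network is consistent.

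The rank condition of [1] asks that every $Z_i$ have full row rank. When it holds, define
$$\Gamma_i:=\tfrac1NZ_iZ_i^\top,\qquad\hat M_i:=X_i^+Z_i^\top(Z_iZ_i^\top)^{-1}.$$
The network $(\hat A,\hat B)$ with subsystems $\hat M_i$ is the *least-squares model*.

**Lemma II.1 (Enclosure of $\Sigma^i_{\mathcal D}$).** *Under the rank condition, every $M_i\in\Sigma^i_{\mathcal D}$ has the form $M_i=\hat M_i+R_i^{1/2}\Delta_i\Gamma_i^{-1/2}$ with $\|\Delta_i\|\le1$.*

*Proof.* Write $X_i^+-M_iZ_i=\sqrt N R_i^{1/2}Q$ with $\|Q\|\le1$ and multiply on the right by $Z_i^\top(N\Gamma_i)^{-1}$. This gives the claim with $\Delta_i=-QZ_i^\top(N\Gamma_i)^{-1/2}$. ∎

## III. Certifying stability with local power budgets

To cover unstable networks, we allow a known linear controller
$$\xi(k+1)=A_c\xi(k)+B_cx(k),\qquad u(k)=C_c\xi(k)+D_cx(k)+v(k),$$
where $v=\operatorname{col}_iv_i$ is the probing signal. Any well-posed distributed controller from [1, Sec. V] has this form. With $s:=\operatorname{col}(x,\xi)$, the true closed loop is
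$$s(k+1)=\mathcal As(k)+\mathcal B\big(v(k)+d(k)\big),\qquad z_i=E_is+\iota_iv_i.$$
Here $\mathcal B=\operatorname{col}(B_0,0)$, $\iota_i=\operatorname{col}(0,I_{m_i})$, and $E_i$ is known.

Let $\kappa_i:=\operatorname{rank}E_i\le q_i+m_i$. We have $\kappa_i=q_i$ in open loop ($s=x$, $u=v$), and also under static feedback from the states in $\bar{\mathcal N}_i$.

Let $\hat{\mathcal A}$ be the closed-loop matrix of the least-squares model, and let $R:=\operatorname{diag}_iR_i$. We seek $V(s)=s^\top Ps$ with $P>0$, and multipliers $\alpha_i>0$, such that
$$V\big(\hat{\mathcal A}s+\operatorname{col}(R^{1/2}\eta,0)\big)-V(s)+\sum_i\alpha_i\Big(\|\Gamma_i^{-1/2}E_is\|^2-\|\eta_i\|^2\Big)<0\tag{3}$$
for all $(s,\eta)\ne0$. This is a data-based LMI in $(P,\alpha)$. Substituting $\eta_i=\Delta_i\Gamma_i^{-1/2}E_is$ and using Lemma II.1 shows that $V$ is a Lyapunov function for every consistent closed loop.

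**Theorem III.1 (Local power threshold).** *Let Assumption II.1 hold, let $\mathcal A$ be stable, and let $w(k)$ be i.i.d. in time with zero mean. Suppose that*
$$p_i>\sigma_i^2\big(\sqrt{\kappa_i}+\sqrt{m_i}\big)^2\quad\text{for all }i\in\mathcal V.\tag{4}$$
*Then there is a probing signal $v$, a finite multisine plus a white dither independent of $w$, such that almost surely, for all sufficiently large $N$, each $v_i$ has power at most $p_i$, the rank condition holds, and (3) is feasible.*

The proof asks which input spectra would defeat the certificate produced by a given experiment. No spectrum defeats the experiment that applies that same spectrum. A fixed-point theorem then yields an experiment that nothing defeats.

*Proof.* After decreasing each $p_i$ slightly, it suffices to bound the limiting powers by $p_i$. Split $p_i=p_i'+p_i''$ in the ratio $\sqrt{\kappa_i}:\sqrt{m_i}$. By (4),
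$$\sigma_i^2\Big(\frac{\kappa_i}{p_i'}+\frac{m_i}{p_i''}\Big)<1.\tag{5}$$

*Step 1: a family of experiments.* Let the dither at subsystem $i$ have independent, equiprobable entries $\pm\sqrt{b_i}$, where $b_i:=p_i''/m_i$. Its contribution to the stationary covariance of $z_i$ is
$$\Gamma_i^{\rm d}=E_i\Pi E_i^\top+b_i\iota_i\iota_i^\top,$$
where $\Pi$ is its contribution to the covariance of $s$. Since $(A_0,B_0)$ is controllable and $v$ can cancel the feedback, every value of $x$ is reachable. So the $x$-block of $\Pi$ is positive definite, and therefore $\Gamma_i^{\rm d}>0$.

For $\omega\in[0,\pi]$ and a complex unit vector $\bar v=\operatorname{col}_i\bar v_i$, put
$$\phi_i:=\operatorname{col}\big(E_i(e^{\jmath\omega}I-\mathcal A)^{-1}\mathcal B\bar v,\ \bar v_i\big),\qquad Y(\omega,\bar v):=\big(\operatorname{Re}\phi_i\phi_i^*\big)_{i\in\mathcal V}.$$
Let $\mathcal K$ be the convex hull of these tuples. It is compact. For $Y\in\mathcal K$, partition $Y_i\ge0$ conformably with $\phi_i$. Then $\operatorname{rank}Y_i^{11}\le\kappa_i$ and $\sum_i\operatorname{tr}Y_i^{22}=1$. Define
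$$c(Y):=\Big(\max_i\frac{\operatorname{tr}Y_i^{22}}{p_i'}\Big)^{-1},\qquad\Gamma_i(Y):=\Gamma_i^{\rm d}+c(Y)\,[I\ \ \iota_i]\,Y_i\,[I\ \ \iota_i]^\top.$$
Thus $c(Y)$ scales $Y$ until one subsystem exhausts its budget. For $Y,Y'\in\mathcal K$, let
$$f_i(Y,Y'):=\sigma_i^2\operatorname{tr}\big(\Gamma_i(Y)^{-1}(Y_i')^{11}\big)-\operatorname{tr}(Y_i')^{22}.$$
Each $f_i$ is continuous, and is linear in $Y'$.

*Step 2: for every $Y$, there is an $i$ with $f_i(Y,Y)<0$.* Write $c=c(Y)$ and choose $i$ with $c\operatorname{tr}Y_i^{22}=p_i'$. Factor $Y_i^{11}=HH^\top$, where $H$ has full column rank and hence at most $\kappa_i$ columns. Since $Y_i\ge0$, there is a $K$ with $Y_i^{21}=KH^\top$ and $KK^\top\le Y_i^{22}$. Therefore
$$\Gamma_i(Y)\ge\Xi\Xi^\top,\qquad\Xi:=\big[\sqrt c\,(H+\iota_iK)\quad\sqrt{b_i}\,\iota_i\big],$$
and so $\Xi^\top\Gamma_i(Y)^{-1}\Xi\le I$. Moreover, $H=\Xi\operatorname{col}(I/\sqrt c,\,-K/\sqrt{b_i})$. It follows that
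$$\operatorname{tr}\big(H^\top\Gamma_i(Y)^{-1}H\big)\le\frac{\kappa_i}{c}+\frac{\operatorname{tr}KK^\top}{b_i}\le\Big(\frac{\kappa_i}{p_i'}+\frac{m_i}{p_i''}\Big)\operatorname{tr}Y_i^{22}.$$
As $\operatorname{tr}Y_i^{22}>0$, inequality (5) gives $f_i(Y,Y)<0$.

*Step 3: multipliers.* The set-valued map
$$Y\mapsto\{Y'\in\mathcal K\mid f_i(Y,Y')\ge0\text{ for all }i\}$$
has a closed graph and convex values. By Step 2 it has no fixed point. Kakutani's theorem therefore implies that its value at some $Y$ is empty. Fix this $Y$.

The compact convex set $\{(f_i(Y,Y'))_i\mid Y'\in\mathcal K\}$ misses the nonnegative orthant. Strict separation gives $\mu_i\ge0$ with $\sum_i\mu_if_i(Y,Y')<0$ on $\mathcal K$. By compactness we may take all $\mu_i>0$. At $Y'=Y(\omega,\bar v)$ this reads
$$\sum_i\mu_i\sigma_i^2\big\|\Gamma_i(Y)^{-1/2}E_i(e^{\jmath\omega}I-\mathcal A)^{-1}\mathcal B\bar v\big\|^2<\sum_i\mu_i\|\bar v_i\|^2.$$
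Since $\mathcal A$ is stable, the strict bounded real lemma provides $P>0$ with
$$V(\mathcal As+\mathcal Bv)-V(s)+\sum_i\mu_i\Big(\sigma_i^2\|\Gamma_i(Y)^{-1/2}E_is\|^2-\|v_i\|^2\Big)<0$$
for all $(s,v)\ne0$. Substitute $v_i=\sigma_iO_i\eta_i$ from (2) and set $\alpha_i=\mu_i\sigma_i^2$. Since $\|v_i\|\le\sigma_i\|\eta_i\|$, inequality (3) holds with $(\mathcal A,\Gamma_i(Y))$ in place of $(\hat{\mathcal A},\Gamma_i)$. In the remaining case $s=0$, $v=0$, $\eta\ne0$, its left side equals $-\sum_i\alpha_i\|\eta_i\|^2<0$.

*Step 4: realization.* Write $Y=\sum_lt_lY(\omega_l,\bar v^l)$ as a finite convex combination, and add to the dither the multisine
$$\sum_l\sqrt{2c(Y)t_l}\,\operatorname{Re}\big(\bar v^le^{\jmath\omega_lk}\big).$$
We may first perturb the $\omega_l$ so that they are distinct and lie in $(0,\pi)$. This leaves $Y_i^{22}$ unchanged, and a small perturbation preserves the strict inequality just obtained. The limiting power of $v_i$ is $c(Y)\operatorname{tr}Y_i^{22}+p_i''\le p_i$.

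Sample covariances of a stable linear system driven by a multisine and bounded i.i.d. signals converge almost surely to their time-averaged expectations [16, Ch. 2]. The noise adds a positive semidefinite term, so $\Gamma_i$ converges to a limit that is at least $\Gamma_i(Y)$. Also $\frac1N\sum_kw_i(k)z_i(k)^\top\to0$, so $\hat{\mathcal A}\to\mathcal A$. Inequality (3) is strict and is preserved when $\Gamma_i$ increases. Hence it holds for all large $N$. ∎

**Remark III.1.** The multisine depends on the unknown network, and the proof does not construct it. However, success is stable under small changes of the multisine and can be recognized from (3). Trying each member of a countable dense family infinitely often, on ever longer runs from rest, therefore succeeds almost surely without a model. Section IV gives an experiment with a bounded duration.

The next result shows that the constant in (4) is a property of the sets $\Sigma^i_{\mathcal D}$, so that no other test based on them can improve it. Put
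$$p_i^\star:=\sigma_i^2(\sqrt{q_i}+\sqrt{m_i})^2,\qquad\pi_i:=n_i\big(q_i+\sqrt{q_in_i}\big).$$

**Theorem III.2 (Sharpness on every graph).** *Take any graph, any dimensions $m_i=n_i$, and $R_i=\sigma_i^2I$ with any $\sigma_i>0$. Let $0<\theta<1$ and $2\theta/(1+\theta)<a<1$. Consider a noise-free record of any length, from rest, of the stable network $x_i(k+1)=ax_i(k)+u_i(k)$. If the powers $p_i$ of the inputs satisfy*
$$\sum_i\pi_i\,\frac{p_i}{p_i^\star}\le\theta\sum_i\pi_i,$$
*then some consistent network is not stable.*

*Proof.* See Appendix A. ∎

In particular, if one entry of $(p_1^\star,\dots,p_L^\star)$ is lowered and none is raised, some stable network cannot be certified by any experiment from rest within those budgets.

## IV. Certifying performance without a model

Let $A_0$ be stable and $y=Cx$. For a network $(A,B)$, write $F(\zeta):=(\zeta I-A)^{-1}B$ and $G:=CF$. The $\mathcal H_\infty$ norm, unlike stability, depends on the relative units of the subsystems, and we now constrain the total input power. Its natural scale is
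$$\Lambda:=\sum_i(q_i+m_i)\sigma_i^2.$$

For a record that satisfies the rank condition, define the normalized regressor
$$h(x,u):=\operatorname{col}_i\big(\sigma_i\Gamma_i^{-1/2}z_i\big)=:\Omega x+Ju.$$
The matrix $\Omega$ is injective. Let $g_T$ and $\hat g_T$ be the induced norms of $u\mapsto h$ over $T$ steps from rest, for the true network and for the least-squares model. They are nondecreasing in $T$, with limits $g_\infty$ and $\hat g_\infty$, and $g_1=\hat g_1=\|J\|>0$.

Fix $0<\varepsilon<1$ and $\lambda>1$, and set
$$r:=\varepsilon^{-1}+8,\qquad p:=\lambda(\varepsilon^{-1}+12)^2\Lambda.\tag{6}$$

**Algorithm 1.** Repeat the following *episode*.

1. Compute $\Gamma_i$ and $(\hat A,\hat B)$ from the whole record. Stop if $\hat g_\infty\le1/(r-5)$.
2. Find the least $T$ with $\hat g_T>1/r$, and an input $u$ of length $T$ that attains this gain and has $\|u\|^2=pT$.
3. Choose the sign of $u$ so that the model's forced response in $h$ has nonnegative inner product with its free response from the current state.
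4. Apply $u$ and append the new data.

The duration depends on the constants
$$\tau:=\|\mathcal C^{-1/2}F_0\|_{\mathcal H_\infty}^2,\qquad T_*:=\lceil\tau(r-2)^2\rceil,\qquad N_*:=\lambda\Lambda T_*/\sigma_{\min}^2,$$
where $\mathcal C>0$ is the controllability Gramian of $(A_0,B_0)$ and $\sigma_{\min}=\min_i\sigma_i$. The number $\tau$ is a correlation time; it equals $(1+|a|)/(1-|a|)$ for a scalar system with pole $a$. The algorithm does not use these constants.

**Theorem IV.1 (Relative accuracy at bounded power).** *Let Assumption II.1 hold and let $A_0$ be stable. Start from a record of length $N_0$ with $x(0)=0$, total input power at most $p$, and $Z_iZ_i^\top\ge s_0I>0$ for all $i$. Then the following holds for every admissible noise sequence, even one that depends on the input.*

*(i) Each episode has length at most $T_*$, and Algorithm 1 stops at a time $N$ with*
$$N^{\lambda-1}\le(N_0+N_*)^\lambda\,p\,\big(1+2\|F_0\|_{\mathcal H_\infty}\big)^2/s_0.$$

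*(ii) At that time, every consistent network is stable and satisfies $F=\hat F(I+E)$ for some $E$ with $\|E\|_{\mathcal H_\infty}\le\varepsilon$. Consequently,*
$$\|G\|_{\mathcal H_\infty}\le(1+\varepsilon)\|\hat G\|_{\mathcal H_\infty}\le\frac{1+\varepsilon}{1-\varepsilon}\|G_0\|_{\mathcal H_\infty}.$$

We need three lemmas. By Lemma II.1 and (2), each consistent network satisfies
$$Ax+Bu=\hat Ax+\hat Bu+B_0\Delta h(x,u)\tag{7}$$
for some $\|\Delta\|\le1$. Let $\Delta^0$ be the matrix belonging to the true network. Then
$$\hat Ax+\hat Bv=A_0x+B_0\big(v-\Delta^0h(x,v)\big).\tag{8}$$
So a model trajectory $(x,v)$, with $\hat h:=h(x,v)$, is also a true trajectory with input $v-\Delta^0\hat h$. If $\|J\|<1$, then $I-\Delta^0J$ is invertible and every noise-free true trajectory arises in this way.

**Lemma IV.1 (Comparison of gains).** *For every finite $T$, $|1/g_T-1/\hat g_T|\le2$.*

*Proof.* Take corresponding trajectories from rest, so that $u=v-\Delta^0\hat h$ and $h=\hat h-J\Delta^0\hat h$. Since $\|J\|\le g_T$,
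$$\|\hat h\|\le g_T\|u\|+g_T\|\hat h\|\le g_T\big(\|v\|+2\|\hat h\|\big).$$
Hence $1/\hat g_T\ge1/g_T-2$.

For the opposite inequality we may assume $\hat g_T<1/2$, so that the correspondence is onto. Then $\|u\|\ge(1/\hat g_T-1)\|\hat h\|$ and $\|h\|\le(1+\hat g_T)\|\hat h\|$. Thus
$$\frac1{g_T}\ge\frac{1/\hat g_T-1}{1+\hat g_T}\ge\frac1{\hat g_T}-2.\qquad∎$$

**Lemma IV.2 (Episode length).** *If $\hat g_{T_*}\le1/r$, then $\hat g_\infty\le1/(r-5)$.*

*Proof.* Let $\omega$ and a unit vector $\bar v$ attain $g_\infty$, and put $\bar x=F_0(e^{\jmath\omega})\bar v$. The true response from rest to $\bar ve^{\jmath\omega k}$ is a sinusoid of norm $g_\infty$ at each time, minus $\Omega A_0^k\bar x$.

The state $\bar x$ can be reached from rest with input energy arbitrarily close to $\bar x^*\mathcal C^{-1}\bar x\le\tau$. Its free response therefore has norm at most $g_\infty\sqrt\tau$. This gives $g_T\ge(1-\sqrt{\tau/T})\,g_\infty$.

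By Lemma IV.1, $1/g_{T_*}\ge r-2$. Hence $1/g_\infty\ge(r-2)\big(1-\frac1{r-2}\big)=r-3$. Using Lemma IV.1 again, $1/\hat g_T\ge r-5$ for all $T$. ∎

**Lemma IV.3 (Information per episode).** *Let $h$ be the normalized regressor measured during an episode of length $T$, with $\Gamma_i$ frozen at the start of the episode. Then $\|h\|^2\ge\lambda\Lambda T$.*

*Proof.* By (6), $\|u\|=(r+4)\sqrt{\lambda\Lambda T}$. If $T=1$, the measured and predicted values of $h$ coincide. The sign rule then gives $\|h\|\ge\|u\|/r$, which suffices.

If $T>1$, then $\|J\|\le1/r$ by minimality of $T$. The measured state is a noise-free true trajectory with input $u+d$. By (8), it is a model trajectory with input $u+e$, where
$$e=d+\Delta^0\hat h,\qquad\hat h=h+Je.$$
Thus $\|e\|\le\|d\|+\|\hat h\|$. The sign rule gives $\|\hat h\|\ge\hat g_T(\|u\|-\|e\|)$. Since $\hat g_T>1/r$, we obtain $(r+1)\|\hat h\|\ge\|u\|-\|d\|$. Consequently,
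$$\|h\|\ge\|\hat h\|-\frac{\|e\|}r\ge\frac{r-1}{r(r+1)}\|u\|-\frac2{r+1}\|d\|.$$
Since $q_i+m_i\ge2$, we have $\|d\|^2\le\Lambda T/2$. Therefore
$$\frac{\|h\|}{\sqrt{\lambda\Lambda T}}\ge\frac{(r-1)(r+4)-\sqrt2\,r}{r(r+1)}\ge1,$$
where the last inequality holds for $r\ge7$. ∎

*Proof of Theorem IV.1.* (i) Lemma IV.2 gives $T\le T_*$ in each episode. Consider
$$\Phi(N):=\sum_i\sigma_i^2\log\det(Z_iZ_i^\top).$$
We use $\det(I+Q)\ge1+\operatorname{tr}Q$ for $Q\ge0$. We also use that $\sigma^2\log(1+t/\sigma^2)$ is nondecreasing in $\sigma$ and subadditive in $t\ge0$. By Lemma IV.3, an episode starting at time $N$ gives
$$\begin{aligned}\Phi(N+T)-\Phi(N)&\ge\sum_i\sigma_i^2\log\Big(1+\frac{\|h_i\|^2}{\sigma_i^2N}\Big)\ge\sigma_{\min}^2\log\Big(1+\frac{\lambda\Lambda T}{\sigma_{\min}^2N}\Big)\\&\ge\frac{\lambda\Lambda T}{N+N_*}\ge\lambda\Lambda\log\frac{N+T+N_*}{N+N_*}.\end{aligned}$$
The second line uses $t/(1+t)\le\log(1+t)\le t$.

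On the whole record, $\|u\|$ and $\|d\|$ are at most $\sqrt{pN}$. Hence $\|Z_i\|^2\le Np(1+2\|F_0\|_{\mathcal H_\infty})^2$. At the end of every episode we therefore have
$$\lambda\Lambda\log\frac{N+N_*}{N_0+N_*}\le\Phi(N)-\Phi(N_0)\le\Lambda\log\frac{Np(1+2\|F_0\|_{\mathcal H_\infty})^2}{s_0}.$$
This implies the stated bound on $N$, so the algorithm stops.

(ii) At termination, $\|J\|\le\hat g_\infty\le1/(\varepsilon^{-1}+3)$. By (8), $(\hat A,\hat B)$ is feedback equivalent to $(A_0,B_0)$ and hence controllable. Since $\Omega$ is injective and $\hat g_\infty$ is finite, $\hat A$ is stable.

Take a noise-free trajectory $(x,u)$ of a consistent network, with $\Delta$ as in (7), and put $e:=(I-\Delta^0J)^{-1}\Delta h$. By (8), $\hat B=B_0(I-\Delta^0J)$, so $B_0\Delta h=\hat Be$. Thus $(x,u+e)$ is a model trajectory, with $\hat h=h+Je$. From $e=\Delta h+\Delta^0Je$ we get, on every finite horizon,
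$$\|e\|\le\|\hat h\|+2\hat g_\infty\|e\|\le\hat g_\infty\big(\|u\|+3\|e\|\big)+c_0\|x(0)\|,$$
with $c_0$ independent of the horizon. Hence $\|e\|\le\varepsilon\|u\|+c_1\|x(0)\|$ for a constant $c_1$.

For $u=0$ this gives $e\in\ell_2$ and then $x\in\ell_2$, so $A$ is stable. For $x(0)=0$, the map $u\mapsto e$ is the required $E$. The bounds on the norms follow from $\|G-\hat G\|_{\mathcal H_\infty}\le\varepsilon\|\hat G\|_{\mathcal H_\infty}$, which also applies to $G_0$. ∎

**Remark IV.1.** The same data support controller synthesis. Suppose that a controller, of any structure, stabilizes the least-squares model and that its input complementary sensitivity has $\mathcal H_\infty$ norm below $1/\varepsilon$. By (ii) and the small-gain theorem, it stabilizes every consistent network.

**Proposition IV.1 (Necessary power).** *Take any graph, $n_i=m_i=n$ and $R_i=\sigma^2I$, with $\sigma_i=\sigma$. Consider a noise-free record, from rest, of the network $x_i(k+1)=u_i(k)$, $y=x$, whose $\mathcal H_\infty$ norm is one. If the total input power is less than $\Lambda/\varepsilon^2$, then some consistent network is not stable or has norm greater than $1+\varepsilon$.*

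*Proof.* See Appendix B. ∎

For noise-free data of full rank, $\hat G=G_0$. In this setting, (6) therefore exceeds the power necessary for the guarantee in Theorem IV.1(ii) by a factor of at most $\lambda(1+12\varepsilon)^2$. The factor tends to one as $\varepsilon\downarrow0$ and $\lambda\downarrow1$. To leading order, no stable network needs more power than a collection of decoupled unit delays.

## V. Examples

### A. Example 1: white and designed excitation

Let $x(k+1)=ax(k)+u(k)$ with $0<a<1$. Take $R=\sigma^2$, and let the realized noise be zero. A white input of power $p$ gives limiting state power $p/(1-a^2)$. The integrator $x(k+1)=x(k)+u(k)$ then remains consistent for large $N$ whenever
$$p<\sigma^2\,\frac{1+a}{1-a}.$$
For $a=0.999$, white excitation thus needs power at least $1999\sigma^2$.

By Theorem III.1, any $p>4\sigma^2$ suffices, for every $a$. Here an experiment is explicit: spend half the power on a constant and half on a white dither. In the limit, $(\Gamma^{-1})_{11}\le4(1-a)^2/p$. By Lemma II.1, every consistent pole then lies within $2\sigma(1-a)/\sqrt p<1-a$ of $a$.

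### B. Example 2: a cycle of scalar subsystems

Consider a cycle graph with $n_i=m_i=1$, $B_i^0=1$ and $R_i=\sigma^2$, as in the second example of [1]. Here $q_i=3$, and the threshold is
$$p_i^\star=(1+\sqrt3)^2\sigma^2\approx7.46\,\sigma^2.$$
Under zero-mean i.i.d. noise, unit power per subsystem therefore suffices for every stable network on a cycle of any length, provided $\sigma<1/(1+\sqrt3)\approx0.366$. By Theorem III.2, this fails for every larger $\sigma$. The same probing power suffices for an unstable network under stabilizing static neighbour feedback.

We can also compare lumped and local sets, as the first example of [1] does numerically. If $\|w(k)\|\le\sigma$, we may regard the network as one subsystem with $L$ states and $L$ inputs. Its threshold is $4\sigma^2$ per original subsystem on average. With the local sets, the weights $\pi_i$ are equal, so an average below $(1+\sqrt3)^2\sigma^2$ can fail. In the worst case, the local description of a cycle costs a factor $(1+\sqrt3)^2/4\approx1.87$ in power, independently of $L$.

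## VI. Concluding remarks

For controllable networks with matched noise, local dimensions and noise levels determine a power that suffices for certification. For stability under zero-mean i.i.d. noise, this power can be assigned subsystem by subsystem, and the assignment is sharp under full actuation. For relative $\mathcal H_\infty$ accuracy, a model-free experiment works under arbitrary bounded noise. A small stability margin affects the duration of these experiments, but not the power that suffices.

The lower bounds concern the energy-type sets $\Sigma^i_{\mathcal D}$, and do not apply to methods that exploit each samplewise noise constraint. The certificates use an unstructured Lyapunov matrix, and Algorithm 1 is centralized. We do not claim feasibility of the structured LMIs in [1], which can fail even for an exactly known stable network. It remains open whether budgets of the order (4) suffice at each subsystem when the noise may depend on the input.

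## Appendix A. Proof of Theorem III.2

Dividing $x_i$ and $u_i$ by $\sigma_i$, we may assume $\sigma_i=1$. For scalar signals, write $\langle f,g\rangle=\frac1N\sum_{k<N}f(k)g(k)$ and $|f|^2=\langle f,f\rangle$.

*Weights.* Put
$$k_i:=\sqrt{q_i/n_i},\qquad\beta_i:=\frac1{k_i+1},\qquad y_i:=\sqrt{n_ik_i(k_i+1)}.$$
Then $\pi_i=n_iy_i^2$ and $p_i^\star=n_i/\beta_i^2$. Define $\mathsf C=(c_{ij})$ by $c_{ii}=1/k_i$, by $c_{ij}=n_j/(y_iy_j)$ for $j\in\mathcal N_i$, and by zero otherwise. Using $\sum_{j\in\mathcal N_i}n_j=n_i(k_i^2-1)$, we find
$$n_ic_{ij}=n_jc_{ji},\qquad\mathsf Cy=y,\qquad\sum_l\pi_lc_{li}^2=\pi_i\Big(\frac1{k_i^2}+\frac{k_i-1}{k_i^2(k_i+1)}\Big)=2\pi_i\beta_ic_{ii}.\tag{9}$$

*A perturbation with small residual.* Choose $e_i\in\mathbb R^{n_i}$ independently and uniformly among the signed coordinate vectors. Define
$$\chi_i:=(1-a)e_i^\top x_i,\qquad\psi_i:=e_i^\top u_i,\qquad\delta_i:=\sum_jc_{ij}\chi_j-\beta_i\psi_i.$$
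Then $\mathbb E|\psi_i|^2=p_i/n_i$ and $\chi_i(k+1)=a\chi_i(k)+(1-a)\psi_i(k)$. Since $\chi_i(0)=0$, we have $|\chi_i|\le|a\chi_i+(1-a)\psi_i|$. Squaring and dividing by $1-a$ gives
$$2a|\chi_i|^2\le(1+a)|\chi_i|^2\le2a\langle\chi_i,\psi_i\rangle+(1-a)|\psi_i|^2.$$
Cross terms between different subsystems have zero mean. By (9) and $c_{ii}\le2\beta_i$,
$$\begin{aligned}\mathbb E\sum_i\pi_i|\delta_i|^2&=\sum_i\pi_i\,\mathbb E\Big[2\beta_ic_{ii}\big(|\chi_i|^2-\langle\chi_i,\psi_i\rangle\big)+\beta_i^2|\psi_i|^2\Big]\\&\le\frac{2-a}a\sum_i\pi_i\frac{p_i}{p_i^\star}<\sum_i\pi_i.\end{aligned}$$
Fix vectors $e_i$ with $\sum_i\pi_i|\delta_i|^2<\sum_i\pi_i$. By the Cauchy–Schwarz inequality, there are $\varrho_i>|\delta_i|$ with $\sum_i\pi_i\varrho_i\le\sum_i\pi_i$.

*An unstable consistent network.* Each $\delta_i$ is a linear function of $z_i$. So
$$x_i(k+1)=ax_i(k)+u_i(k)+e_i\delta_i(k)/\varrho_i$$
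defines a network on the given graph. Its residual on the record is $-e_i\delta_i/\varrho_i$, which has power less than one. Hence it is consistent.

The subspace $\{x\mid x_i\in\mathbb Re_i\text{ for all }i\}$ is invariant under its state matrix, which acts there as $aI+(1-a)\operatorname{diag}(\varrho)^{-1}\mathsf C$. By (9), $\operatorname{diag}(\varrho)^{-1}\mathsf C$ is self-adjoint for the inner product with weights $n_i\varrho_i$. Its Rayleigh quotient at $y$ is $\sum_i\pi_i/\sum_i\pi_i\varrho_i\ge1$. The state matrix therefore has a real eigenvalue of at least one. ∎

## Appendix B. Proof of Proposition IV.1

Let $t_i:=|\mathcal N_i|+2$, so that $\Lambda=n\sigma^2\sum_it_i$, and let $\bar p<\Lambda/\varepsilon^2$ be the total input power. Choose $e_i$ as in Appendix A, together with an independent random sign $\varsigma$, and put
$$\delta_i:=\varsigma\sum_{j\in\bar{\mathcal N}_i}\frac{e_j^\top x_j}{\sqrt{t_it_j}}+\frac{e_i^\top u_i}{t_i}.$$
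All cross terms have zero mean, and the power of $x_j$ is at most that of $u_j$. Subsystem $j$ contributes to $t_j$ terms in total. Hence $\mathbb E\sum_it_i|\delta_i|^2\le\bar p/n$.

Fix an outcome that satisfies this bound. By the Cauchy–Schwarz inequality,
$$\sum_it_i|\delta_i|\le\sigma\sqrt{\bar p/\Lambda}\,\sum_it_i.$$
So there are $\varrho_i>|\delta_i|/\sigma$ with $\sum_it_i\varrho_i<\varepsilon^{-1}\sum_it_i$. The network $x_i(k+1)=u_i(k)+e_i\delta_i(k)/\varrho_i$ is then consistent.

For states and inputs along the vectors $e_i$, this network has state matrix $\varsigma K_1$ and input matrix $I+K_2$, where $K_1$ and $K_2$ are entrywise nonnegative. The matrix $\operatorname{diag}(\varrho)(K_1+K_2)$ is symmetric and fixes $\operatorname{col}_i\sqrt{t_i}$. As in Appendix A, $K_1+K_2$ has an eigenvalue of at least $\sum_it_i/\sum_it_i\varrho_i>\varepsilon$.

If the network is stable, its transfer matrix at $\zeta=\varsigma$ restricts to $\varsigma(I-K_1)^{-1}(I+K_2)$. By the Neumann series, $(I-K_1)^{-1}(I+K_2)$ dominates $I+K_1+K_2$ entrywise. Its spectral radius, and hence its norm, exceeds $1+\varepsilon$. ∎
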